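# Global Double Nonconvex Rank Minimization at Bounded Scale: Polynomial Time, Exact Oracle Rate, and the Price of Unbiasedness

Claude

*Autonomous unpublished manuscript*

***Abstract*— Concave penalties on singular values reduce the bias of the nuclear norm, but on arbitrary data the usual reweighted algorithms are only guaranteed to reach critical points. This paper determines the cost of reaching the global minimum. The loss is convex with a 1-Lipschitz gradient, the penalty is fixed, and some minimizer and its gradient have a fixed bound on their Frobenius norms. The dimensions and the sampling pattern are arbitrary. For least squares with the Schatten, logarithmic, and similar analytic penalties, including their compositions, a deterministic algorithm attains accuracy $\varepsilon$ with a number of arithmetic operations polynomial in the dimensions and in $\log(1/\varepsilon)$. For eventually constant penalties, such as SCAD and MCP, matrix completion is NP-hard already at a fixed norm bound. For black-box losses and smooth strictly concave penalties that are regular at the origin, the optimal number of gradient queries is $\Theta(\varepsilon^{-I/2})$, except for a discrete set of norm bounds. Here $I$ is an explicit integer read off from the scalar thresholding function. The constants and polynomial degrees depend on the penalty and the norm bound, and they can be very large.**

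***Index Terms*— Double nonconvex nonsmooth rank (DNNR) minimization, global optimization, matrix completion, oracle complexity, singular value thresholding.**

## I. Introduction

LOW-RANK recovery is often carried out by adding a penalty on the singular values to a data-fitting loss. The nuclear norm keeps the problem convex [2], but it shrinks large singular values as much as small ones. The $l_s$ and logarithmic penalties reduce this bias, and SCAD [3] and MCP [4] remove it for large singular values. Zhang *et al.* [1] composed two concave penalties to form the DNNR model. They solved it by a reweighted thresholding scheme extending [5] and [6], and proved that the whole sequence of iterates converges to a critical point.

Two questions remain. Can the model itself be solved efficiently? And how should the competing penalties be compared, a choice that [1] leaves open?

Existing guarantees of global optimality for low-rank problems typically rely on good conditioning, restricted isometry, or random sampling [7]–[9]. Sparse regression with a concave penalty is strongly NP-hard when the norm of the data may grow [10], [11], and those results treat $l_s$, logarithmic, SCAD, and MCP penalties alike. Rank-one approximation with missing entries is also NP-hard [12]. The parameterized approximation algorithms of [13] and [14] require a weight matrix of low rank, which an arbitrary mask does not have.

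We fix the scale of the problem relative to the penalty (Assumption A3) and impose no conditioning or randomness. The penalties then separate sharply. The contributions are as follows.

1) For least squares with an analytic *biased* penalty, as defined in Section II, we compute a global minimizer to accuracy $\varepsilon$ in a number of operations polynomial in the dimensions and in $\log(1/\varepsilon)$ (Theorem 1). For an eventually constant penalty, matrix completion is NP-hard at a fixed scale, even to inverse polynomial accuracy (Theorem 4).

2) For black-box smooth convex losses and any biased penalty, we find the exact order $\varepsilon^{-I/2}$ of the query complexity, outside a discrete set of scales (Theorems 2 and 3). The upper bound is deterministic, and the lower bound allows randomization. In particular, Theorem 1 cannot be extended to all smooth convex losses. The formula for $I$ also measures the cost of composing a penalty with itself.

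Several tools are borrowed. The reweighting inequality comes from [1] and [5], and its factored form appears in [15]. Enumeration in a dominant singular subspace is in the spirit of [16]. Section III-C is a Lyapunov–Schmidt reduction. Searching only the nonconvex directions, with exponent equal to half their number, goes back to Vavasis [17] for quadratic programs. Hiding a small bump is the classical lower-bound device of [18].

### A. Outlines

Section II gives the assumptions and defines $I$. Section III develops the algorithm and proves the upper bounds. Section IV constructs hard instances, and Section V concludes.

### B. Notations

The singular values of $X\in\mathbb R^{p\times q}$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The Frobenius, operator, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$. Unless stated otherwise, $C$, $c$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the penalty $f$ and the radius $R$ introduced below. They never depend on $p$, $q$, $\varepsilon$, or the loss.

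A *query* returns the value and gradient of the loss at one point. Running times count real arithmetic operations, with square roots, evaluations of $f$ and $f'$, and symmetric eigendecompositions as primitives. Rounding errors are not analyzed.

## II. Problem Formulation

### A. Research Preliminaries

Let $f:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $f(0)=0$ and $f\not\equiv0$. For $y\ge0$, set

$$e(y)=\min_{x\ge0}\left\{\tfrac12(x-y)^2+f(x)\right\},\tag{1}$$

and let $\mathrm{Prox}(y)$ be the set of minimizers. The *threshold* and the *shrinkage* are

$$\tau=\inf_{x>0}\left(\frac x2+\frac{f(x)}x\right)>0,\qquad b(y)=y-\max\mathrm{Prox}(y).$$

We use three elementary facts.

- We have $0\in\mathrm{Prox}(y)$ exactly when $y\le\tau$, and $\mathrm{Prox}(y)=\{0\}$ when $y<\tau$.
- If $y<y'$, no element of $\mathrm{Prox}(y)$ exceeds an element of $\mathrm{Prox}(y')$. This follows by adding the two optimality inequalities.
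- If $0<x\in\mathrm{Prox}(y)$, then $f'(x)$ exists and equals $y-x$. Indeed, optimality gives $f'_-(x)\le y-x\le f'_+(x)$, and concavity gives $f'_+(x)\le f'_-(x)$.

### B. DNNR Minimization Problem

With $f=\lambda\,\rho_1\circ\rho$, the DNNR problem of [1] reads

$$\min_X\ F(X)=g(X)+\Phi(X),\qquad \Phi(X)=\sum_i f(\sigma_i(X)).\tag{2}$$

We make the following assumptions.

**A1:** The penalty $f$ is as in Section II-A and belongs to one of two classes.

- It is *biased* if it is continuous, it is $C^\infty$ with $f'>0>f''$ on $(0,\infty)$, and either $f'(0+)=\infty$ or $f$ extends smoothly across $0$. It is *analytic biased* if the same holds with real analyticity in place of smoothness.
- It is *unbiased* if it is constant on some $[x_1,\infty)$. Then $\mathrm{Prox}(y)=\{y\}$ for all $y>y_0:=x_1+\sqrt{2f(x_1)}$.

**A2:** The loss $g$ is convex and $\nabla g$ is 1-Lipschitz.

**A3:** Some global minimizer $M$ satisfies $\|M-\nabla g(M)\|\le R$, where $R>\tau$ is known.

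An *$\varepsilon$-solution* is a matrix $X$ with $F(X)\le\min F+\varepsilon$. We take $0<\varepsilon<1/4$.

*Remark 1:* The penalties $\lambda x^s$ with $0<s<1$, $\lambda\log(1+x/\gamma)$, $\lambda x/(x+\gamma)$, and $\lambda(1-e^{-x/\gamma})$ are analytic biased, and so are their compositions. The rank, SCAD, MCP, and capped $l_1$ penalties are unbiased. The two classes do not exhaust the concave penalties. Unlike [1], we require a convex loss.

*Remark 2:* If $g\ge0$ and $f$ is biased and unbounded, then A3 is automatic. A minimizer exists by coercivity, $f(\|M\|)\le\Phi(M)\le g(0)$ by subadditivity, and $\|\nabla g(M)\|^2\le2g(M)\le2g(0)$. For matrix completion with the Schatten or logarithmic penalty, a bound on the norm of the observed data therefore supplies $R$, whatever the mask.

*Definition 1:* The *index* $I(R)$ is the maximum of

$$\frac{r(r+1)}2+\#\{(i,j):a_i>b(y_j)\}\tag{3}$$

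over all finite lists $y_1,\dots,y_r>\tau$ and $a_1,a_2,\ldots\in(0,\tau)$ such that $\sum_jy_j^2+\sum_ia_i^2<R^2$.

For biased $f$, we have $b(y)\ge f'(R)>0$ on $(\tau,R)$, so $1\le I(R)<\infty$. The function $I$ is nondecreasing, left-continuous, and integer-valued. Its jumps thus form a discrete set. We write $I(R+)$ for its right limit. Section IV identifies (3) as the number of negative Hessian eigenvalues of the Moreau envelope of $\Phi$ on symmetric matrices.

## III. Proposed Algorithm Scheme

Throughout this section, $f$ is biased. The algorithm always tests $X=0$, so we may assume $M\ne0$. Write

$$M=\sum_{j\le r}\sigma_ju_jv_j^T,\qquad \sigma_1\ge\dots\ge\sigma_r>0,\qquad \beta_j=f'(\sigma_j).$$

The weights $\beta_j$ are nondecreasing.

### A. Relationship of the DNNR, Weighted, and Factored Problems

For $Z=\binom AB\in\mathbb R^{(p+q)\times r}$ with columns $z_j$, put $X(Z)=AB^T$ and

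$$H(Z)=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad G=\nabla g(X(Z)).$$

Then $\langle G,X(Z')\rangle=\frac12\langle Z',H(Z)Z'\rangle$ for every $Z'$. Define

$$\varphi(Z)=g(X(Z))+\tfrac12\sum_j\beta_j\|z_j\|^2,\qquad 
\psi(Z)=g(X(Z))+\operatorname{tr}f(\tfrac12Z^TZ).$$

Both $X(Z)$ and $\psi(Z)$ are invariant under $Z\mapsto ZO$ for orthogonal $O$. Let $Z^*$ have columns $z_j^*=\sqrt{\sigma_j}\binom{u_j}{v_j}$.

**Lemma 1:** We have $F(X(Z))\le\psi(Z)$, with equality at $Z^*$. The matrix $Z^*$ is a global minimizer of both $\psi$ and $\varphi$.

*Proof:* For each $k\ge0$, best rank-$k$ approximation in the nuclear norm gives

$$\sum_{j>k}\sigma_j(AB^T)\le\Big\|\sum_{j>k}A_jB_j^T\Big\|_*\le\tfrac12\sum_{j>k}\|z_j\|^2,$$

where $A_j,B_j$ denote columns. Summation by parts yields, for $0\le c_1\le\dots\le c_r$,

$$\sum_jc_j\sigma_j(X(Z))\le\tfrac12\sum_jc_j\|z_j\|^2.\tag{4}$$

Rotate $Z$ so that its columns are orthogonal and $s_j=\|z_j\|^2/2$ is nonincreasing, and delete any zero columns. The tangent bounds for $f$ at the $s_j$, together with (4) for $c_j=f'(s_j)$, give $\Phi(X(Z))\le\sum_jf(s_j)$. Equality holds at $Z^*$. This proves the claims about $\psi$.

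The tangent bounds at the $\sigma_j$, together with (4) for $c_j=\beta_j$, give

$$0\le F(X(Z))-F(M)\le\varphi(Z)-\varphi(Z^*).\qquad\blacksquare$$

**Lemma 2:** The singular vectors of $M$ extend to orthonormal families such that

$$\nabla g(M)=-\sum_{j\le r}\beta_ju_jv_j^T-\sum_{i>r}\gamma_iu_iv_i^T,\qquad \tau\ge\gamma_{r+1}\ge\gamma_{r+2}\ge\dots\ge0.$$

The numbers $y_j=\sigma_j+\beta_j$ satisfy $\sigma_j\in\mathrm{Prox}(y_j)$, $y_j\ge\tau$, and

$$\sum_jy_j^2+\sum_i\gamma_i^2\le R^2.\tag{5}$$

*Proof:* Near $Z^*$,

$$\nabla\psi(Z)=H(Z)Z+Zf'(\tfrac12Z^TZ).\tag{6}$$

By Lemma 1 this vanishes at $Z^*$, so $H(Z^*)z_j^*=-\beta_jz_j^*$. This gives the decomposition of $\nabla g(M)$, and A3 gives (5).

For $t\ge-\sigma_j$, A2 implies

$$0\le F(M+tu_jv_j^T)-F(M)\le-t\beta_j+\tfrac12t^2+f(\sigma_j+t)-f(\sigma_j).$$

Thus $\sigma_j\in\mathrm{Prox}(y_j)$, which forces $y_j\ge\tau$. The same comparison along $u_iv_i^T$ gives $0\in\mathrm{Prox}(\gamma_i)$, so $\gamma_i\le\tau$. ∎

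It follows that $r\le R^2/\tau^2$, that $\|M\|,\|\nabla g(M)\|\le R$, and that

$$\beta_0:=f'(R)\le\beta_j\le R.$$

All $\sigma_j$ lie in the closure $J$ of $\{x\in(0,R]:f'(x)\le R\}$. By A1, $f$ is smooth on a neighborhood of this compact interval.

The negative eigenvalues of $H^*=H(Z^*)$ are the $-\beta_j$ and the nonzero $-\gamma_i$. Their eigenvectors are $w_i^*=2^{-1/2}\binom{u_i}{v_i}$. Let $W^*=(w_1^*,\dots,w_n^*)$ collect those with eigenvalue at most $-\beta_0/2$. Then $r\le n\le4R^2/\beta_0^2$.

Fix a margin $\mu\in(0,\beta_0/4]$, chosen in Section III-D from $f$ and $R$ alone, and put

$$\mathcal P^*=\{(i,j):j\le r<i\le n,\ \gamma_i>\beta_j-\mu\}.$$

### B. Localization of a Global Minimizer

A *candidate* consists of guesses for $r$ and $n$ within the above bounds, a matrix $W$ with $n$ orthonormal columns, a nonnegative diagonal $r\times r$ matrix $\Lambda$, and a set $\mathcal P\subseteq\{r+1,\dots,n\}\times\{1,\dots,r\}$. Its center is $Z^0=W_r\Lambda$, where $W_r$ consists of the first $r$ columns of $W$. It is *$\nu$-correct* if $r$ and $n$ are right and

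$$\mathcal P=\mathcal P^*,\qquad\|W-W^*\|\le\nu,\qquad\|Z^0-Z^*\|\le\nu.$$

**Proposition 1:** For each $\nu\in(0,1)$, a deterministic procedure returns a list containing a $\nu$-correct candidate. The length of the list and the numbers of queries and eigendecompositions are bounded in terms of $f$, $R$, and $\nu$.

*Proof:* Enumerate $r$. Consider the direction $D(Z)$ with columns

$$D_j(Z)=\beta_jz_j+\tfrac12H(Z)(z_j+z_j^*).$$

The symmetry of $H(Z)$, the convexity of $g$, and Lemma 1 give, for every $Z$,

$$\begin{aligned}\langle D(Z),Z-Z^*\rangle
&=\langle G,X(Z)-M\rangle+\tfrac12\sum_j\beta_j\big(\|z_j\|^2-\|z_j^*\|^2+\|z_j-z_j^*\|^2\big)\\
&\ge\varphi(Z)-\varphi(Z^*)+\tfrac{\beta_0}2\|Z-Z^*\|^2\\
&\ge\tfrac{\beta_0}2\|Z-Z^*\|^2.\end{aligned}\tag{7}$$

The direction $D(Z)$ is unknown, but a bounded list of guesses approximates it. On the ball $\|Z-Z^*\|\le\|Z^*\|$, the Frobenius norms of $Z$, $H(Z)$, and $D(Z)$ are at most $C$. For $\delta\in(0,1)$, let $P$ project onto the eigenvectors of $H(Z)$ whose eigenvalues have modulus at least $\delta$. Then

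$$\operatorname{rank}P\le C^2/\delta^2,\qquad\|H(Z)(Z^*-PZ^*)\|\le\delta\|Z^*\|.$$

Enumerate $\delta$-nets for $(\beta_j)\in[0,R]^r$ and for $PZ^*$. The latter lies in a known bounded ball of dimension at most $rC^2/\delta^2$. One resulting guess $\widetilde D$ satisfies $\|\widetilde D-D(Z)\|\le C\delta$.

Given $\nu_1\in(0,1)$, choose $\delta\le\nu_1$ so that this error is at most $\beta_0\nu_1/4$. Let the constant $C_1$ bound $\|\widetilde D\|$, and put $\eta=\beta_0\nu_1^2/(4C_1^2)$. If $\|Z-Z^*\|\ge\nu_1$, then (7) gives $\langle\widetilde D,Z-Z^*\rangle\ge\beta_0\nu_1^2/4$. Hence

$$\|Z-\eta\widetilde D-Z^*\|^2\le\|Z-Z^*\|^2-\eta^2C_1^2.$$

Start at $Z=0$ and branch over all guesses, discarding nodes that violate the norm bounds. One branch stays in the ball and comes within $\nu_1$ of $Z^*$ in a bounded number of steps. The search tree therefore has bounded size.

At such a node, $\|H(Z)-H^*\|\le C\nu_1$. For $i\le n$, it follows that

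$$\|w_i^*-Pw_i^*\|\le\frac2{\beta_0}\|H^*w_i^*-PH^*w_i^*\|\le C\nu_1.$$

At every node, enumerate $n$ and a $\nu_1$-net of $n$-tuples in the unit ball of $\operatorname{range}P$, and orthonormalize the independent tuples. At the good node, one resulting $W$ is within $C\nu_1$ of $W^*$. Finally, enumerate $\mathcal P$ and a $\nu_1$-net for $\Lambda$. Since $Z^*=W_r^*\operatorname{Diag}(\sqrt{2\sigma_j})$, taking $\nu_1=\nu/C$ completes the proof. ∎

### C. Reduction to Finitely Many Variables

Localization does not finish the problem, because $F$ may have many local minima arbitrarily close to $M$. We now isolate the directions responsible for them.

For a candidate, write $E_j$ for the $j$th column of $E\in\mathbb R^{(p+q)\times r}$, and define

$$\mathcal V=\{E:W_r^TE=0,\ \ w_i^TE_j=0\text{ for }(i,j)\in\mathcal P\}.$$

Let $\mathcal E$ be the orthogonal complement of $\mathcal V$ within $\{E:W_r^TE\text{ is symmetric}\}$. Then

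$$m:=\dim\mathcal E=\frac{r(r+1)}2+|\mathcal P|=O(1).$$

Let $\Pi$ be the orthogonal projector onto $\mathcal V$. For $\xi\in\mathcal E$, define

$$T_\xi(V)=V-\kappa\,\Pi\nabla\psi(Z^0+\xi+V),\qquad V\in\mathcal V.\tag{8}$$

**Proposition 2:** There are constants $\kappa>0$, $\theta\in(0,1)$, and $0<\varrho_1\le\varrho$ with the following properties, for every sufficiently small $\nu$ and every $\nu$-correct candidate.

1) For $\|\xi\|\le\varrho_1$, the map $T_\xi$ is a $\theta$-contraction of $\{V\in\mathcal V:\|V\|\le\varrho\}$ into itself. Its fixed point $V(\xi)$ is $C$-Lipschitz in $\xi$.

2) There is $\xi^\dagger$ with $\|\xi^\dagger\|\le C\sqrt\nu$ such that, on these balls,

$$0\le\psi(Z^0+\xi+V)-\min F\le C\big(\|\xi-\xi^\dagger\|^2+\|V-V(\xi)\|^2\big).\tag{9}$$

*Proof:* By (6), A2, and the smoothness of $f$ near $J$, the gradient $\nabla\psi$ is $K$-Lipschitz on a ball of fixed radius about $Z^*$, for a constant $K\ge\mu$. Take $\nu\le\varrho$, with $3\varrho$ below this radius.

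Let $Z$ and $Z+E$ lie within $3\varrho$ of $Z^*$, with $E\in\mathcal V$. Convexity of $g$ gives

$$g(X(Z+E))\ge g(X(Z))+\langle H(Z)Z,E\rangle+\tfrac12\langle E,H(Z)E\rangle.$$

At any point $Z'$ of this ball, the second derivative of $\operatorname{tr}f(Z'^TZ'/2)$ along $E$ is

$$\langle E,Ef'(Z'^TZ'/2)\rangle+O(\|Z'^TE\|^2).$$

We have $f'(Z'^TZ'/2)=\operatorname{Diag}(\beta_j)+O(\varrho)$. Also $\|Z'^TE\|\le4\varrho\|E\|$, because $(Z^0)^TE=0$. Consequently,

$$\psi(Z+E)-\psi(Z)-\langle\nabla\psi(Z),E\rangle\ge\tfrac12\sum_j\big(E_j^TH^*E_j+\beta_j\|E_j\|^2\big)-C\varrho\|E\|^2.$$

The eigenvalues of $H^*$ below $\mu-\beta_j$ belong to vectors $w_i^*$ with $i\le r$ or $(i,j)\in\mathcal P$. Since $E_j$ is orthogonal to the corresponding $w_i$, its component in the span of those $w_i^*$ has norm at most $\nu\|E_j\|$. The sum is therefore at least $(\mu-C\nu)\|E\|^2$.

For small $\varrho$, the right side is at least $\mu\|E\|^2/4$. Exchanging the two points and adding gives

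$$\langle\nabla\psi(Z+E)-\nabla\psi(Z),E\rangle\ge\tfrac\mu2\|E\|^2.$$

With $\kappa=\mu/(2K^2)$, the map $T_\xi$ thus has Lipschitz constant at most $\theta=(1-\mu^2/(4K^2))^{1/2}$. Since $\nabla\psi(Z^*)=0$,

$$\|T_\xi(0)\|\le\kappa K(\nu+\|\xi\|).\tag{10}$$

The ball is invariant once $\nu\le\varrho_1$ and $2\kappa K\varrho_1\le(1-\theta)\varrho$. The fixed point is Lipschitz with constant $\kappa K/(1-\theta)$. This proves 1).

Put $N=W_r^TZ^*=\Lambda+O(\nu)$. Choose an orthogonal $O$ with $NO=(NN^T)^{1/2}$. The square root is $1/2$-Hölder on positive semidefinite matrices, so $\|NO-\Lambda\|\le C\sqrt\nu$. The component of $Z^*O$ orthogonal to $W_r$ has norm at most $\nu$. Since $NO$ is symmetric,

$$Z^*O=Z^0+\xi^\dagger+V^\dagger,\qquad\xi^\dagger\in\mathcal E,\quad V^\dagger\in\mathcal V,\quad\|\xi^\dagger\|,\|V^\dagger\|\le C\sqrt\nu.$$

This point minimizes $\psi$, so its gradient vanishes and $V^\dagger=V(\xi^\dagger)$. The Lipschitz bounds for $\nabla\psi$ and $V(\cdot)$ now give (9). ∎

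Choose orthonormal coordinates on $\mathcal E$, and let $\mathcal C=[-\ell,\ell]^m$ with $\ell=C\sqrt\nu$, so that $\xi^\dagger\in\mathcal C$. For a correct candidate, the function

$$h(\xi)=\psi(Z^0+\xi+V(\xi))$$

satisfies $\min_{\mathcal C}h=\min F$. The reduction is exact, and its dimension is independent of both the matrix size and the accuracy.

**Algorithm 1: Global Solution of the DNNR Problem**

**Input:** $f$, $R$, $\varepsilon$, and access to $g$.

1. Generate the list of Proposition 1, and keep the candidates with $m\le I(R+)$.
2. For each candidate, approximately minimize $h$ on $\mathcal C$, evaluating it by iteration (8). Use interpolation for least squares with analytic $f$, and a grid otherwise.
3. Form the matrices $X(Z^0+\xi+V)$ obtained in Step 2.

**Output:** The matrix with the smallest value of $F$ among these and $X=0$.

Each candidate receives the work budget that suffices for a correct one. It is dropped if it exceeds the budget or calls for an undefined operation.

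### D. Adjustment of the Involved Parameters

The margin must be small enough that Step 1 retains the correct candidate.

**Lemma 3:** There is $\mu\in(0,\beta_0/4]$, depending only on $f$ and $R$, such that $r(r+1)/2+|\mathcal P^*|\le I(R+)$ for every instance.

*Proof:* Choose $R'>R$ with $I(R')=I(R+)$, and $\delta>0$ with $R+\delta R/\tau<R'$. Since $f'$ is strictly decreasing and $J$ is compact, we can choose $\mu\le\beta_0/4$ such that

$$0<2\mu\le\min_{x\in J}\big(f'(x)-f'(x+\delta)\big).$$

Let $y_j'=y_j+\delta>\tau$ and $x_j=\max\mathrm{Prox}(y_j')$. Monotonicity gives $x_j\ge\sigma_j$. The identity $x_j+f'(x_j)=\sigma_j+f'(\sigma_j)+\delta$ then gives $x_j\ge\sigma_j+\delta$. Hence $b(y_j')\le\beta_j-2\mu$.

For $r<i\le n$, put $a_i=\gamma_i-\mu\in(0,\tau)$. Every $(i,j)\in\mathcal P^*$ satisfies $a_i>b(y_j')$. By (5), the combined list has norm at most $R+\delta\sqrt r<R'$, so it is admissible in the definition of $I(R')$. ∎

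The parameters are fixed in the order $\mu$, $\varrho$, $\varrho_1$, $\nu$. For Theorem 1, $\varrho_1$ is reduced as in its proof. The last parameter $\nu$ is taken small enough for Proposition 2 and for $2\ell\sqrt{I(R+)}<\varrho_1$. None of them depends on $\varepsilon$.

### E. Convergence Analysis

**Theorem 1:** Fix an analytic biased $f$ and a radius $R$. Let $g(X)=\frac12\|\mathcal A(X)-d\|^2$, where $\mathcal A$ is any linear map of operator norm at most $1$, and assume A3. Algorithm 1 returns an $\varepsilon$-solution using

- $O(1)$ eigendecompositions of order $p+q$,
- $O(\log^C(1/\varepsilon))$ queries, and
- $O((p+q)^2\log^C(1/\varepsilon))$ further operations.

In particular, this covers matrix completion with any mask.

*Proof:* We first show that $h$ is analytic, with bounds independent of the dimensions. Extend

$$g(X)=g(M)+\langle\nabla g(M),X-M\rangle+\tfrac12\langle X-M,\mathcal A^T\mathcal A(X-M)\rangle$$

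to complex matrices, using the bilinear pairing. Extend $\operatorname{tr}f(Z^TZ/2)$ by the Cauchy integral along a fixed contour around $J$. Then $\psi-\psi(Z^*)$ is holomorphic and bounded by $C$ on a complex Frobenius ball of fixed radius about $Z^*$. Cauchy's estimates on lines, followed by polarization, bound its second and third derivatives by $C$ on a smaller ball.

For a correct candidate, the derivative of $T_\xi(V)$ in $V$ at $(0,0)$ is a real operator of norm at most $\theta$. Its complexification has the same norm. By the third derivative bound, this derivative has norm at most $(1+\theta)/2$ for complex $\xi,V$ in balls of a fixed radius. Estimate (10) also persists, with another constant.

After $\varrho_1$ is reduced, the iterates of (8) from $0$ therefore converge uniformly for complex $\|\xi\|<\varrho_1$. It follows that $V(\xi)$ and $h$ are holomorphic there, and $|h-h(0)|\le C$.

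This domain contains the closed polydisc of radius $2\ell$. Truncating the Taylor series of $h$ at degree $N$ in each variable thus gives error $O(2^{-N})$ on $\mathcal C$. Interpolation at $N+1$ Chebyshev points has Lebesgue constant $O(\log N)$ [19], so tensor interpolation has norm $O(\log^mN)$.

Compute $h$ to accuracy $2^{-N}$ at the $(N+1)^m$ nodes, using $O(N)$ steps of (8) at each. The resulting interpolant differs from $h$ on $\mathcal C$ by $O(2^{-N}\log^mN)$. This is at most $\varepsilon/8$ for some $N=O(\log(1/\varepsilon))$.

The feasibility of $k$ polynomial inequalities of degree at most $D\ge2$ in $m$ real variables can be decided with $(kD)^{O(m)}$ arithmetic operations [20]. Bisection on the value, and then on the coordinates, finds a box of side $c\varepsilon$ that contains an $\varepsilon/8$-minimizer of the interpolant. This takes $O(\log^C(1/\varepsilon))$ operations.

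Since $h$ is $C$-Lipschitz on $\mathcal C$, any $\xi$ in this box has $h(\xi)\le\min F+\varepsilon/2$ when $c$ is small. Another $O(\log(1/\varepsilon))$ steps of (8) give a point with $\psi\le\min F+\varepsilon$. Lemma 1 converts it into an $\varepsilon$-solution. ∎

**Theorem 2:** Fix a biased $f$ and a radius $R$. For every loss satisfying A2 and A3, Algorithm 1 with a grid returns an $\varepsilon$-solution after $O(\varepsilon^{-I(R+)/2})$ queries.

*Proof:* Cover $\mathcal C$ by a grid of mesh at most $c\sqrt\varepsilon$. Visit its $O(\varepsilon^{-m/2})$ points in an order in which consecutive points are neighbors.

At the first point, $O(\log(1/\varepsilon))$ steps of (8) give $\|V-V(\xi)\|\le c\sqrt\varepsilon$. Since $V(\cdot)$ is Lipschitz, $O(1)$ steps restore this accuracy after each move. At the grid point nearest to $\xi^\dagger$, inequality (9) and Lemma 1 give an $\varepsilon$-solution when $c$ is small. There are $O(1)$ candidates, and Lemma 3 ensures that a correct one is retained. ∎

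## IV. Hard Instances

### A. Synthetic Losses

Let $Q(\varepsilon)$ be the smallest query budget with which a possibly randomized algorithm returns an $\varepsilon$-solution, with probability at least $2/3$, for all dimensions and all losses satisfying A2 and A3.

**Theorem 3:** For biased $f$ and all sufficiently small $\varepsilon$, we have $Q(\varepsilon)\ge c\,\varepsilon^{-I(R)/2}$. Hence, for every $R>\tau$ outside the discrete set of jumps of $I$,

$$Q(\varepsilon)=\Theta\big(\varepsilon^{-I(R)/2}\big)\qquad(\varepsilon\to0).\tag{11}$$

For unbiased $f$ and $R>y_0$, the function $Q(\varepsilon)$ grows faster than every power of $1/\varepsilon$.

*Proof:* Let $f$ be biased. The facts in Section II-A show that $b$ is strictly decreasing on $(\tau,\infty)$.

For almost every $y>\tau$, the set $\mathrm{Prox}(y)$ is a single point $x$ with $1+f''(x)>0$. Uniqueness follows from monotonicity, and nondegeneracy follows from Sard's theorem for $x\mapsto x+f'(x)$. Near such a $y$, the implicit function theorem shows that $e$ is smooth, with

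$$e'=b,\qquad e''(y)=\frac{f''(x)}{1+f''(x)}<0.$$

On $(0,\tau)$, we have $e'(a)=a$.

Take lists attaining $m=I(R)$. Increase the $y_j$ slightly so that they are distinct and have the property just described. This preserves the norm constraint and every counted pair. Let $Y^*$ be diagonal, with entries $\lambda_k$ running through the $y_j$ and the $a_i$.

Mirsky's inequality $\|X-Y\|\ge\|\sigma(X)-\sigma(Y)\|$ gives, for symmetric $Y$ near $Y^*$,

$$\Psi(Y):=\min_X\left\{\tfrac12\|X-Y\|^2+\Phi(X)\right\}=\operatorname{tr}e(Y).$$

This trace function is $C^2$ near $Y^*$, and its Hessian there is [21]

$$\nabla^2\Psi(Y^*)[E,E]=\sum_{k,l}\frac{e'(\lambda_k)-e'(\lambda_l)}{\lambda_k-\lambda_l}E_{kl}^2,$$

where the quotient means $e''(\lambda_k)$ for equal arguments.

The coefficient is negative for every pair $(y_j,y_l)$, including $j=l$, and for every pair $(a_i,y_j)$ with $a_i>b(y_j)$. The Hessian is therefore negative definite on an $m$-dimensional space $\mathcal N$ of symmetric matrices. Choose a small closed ball $\mathcal B\subset Y^*+\mathcal N$ on which $-\Psi$ is strongly convex and $\|Y\|<R$.

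Fix a smooth $\chi:\mathcal N\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. Place $L\ge c\varepsilon^{-m/2}$ disjoint closed balls $\mathcal B_k$ of radius $C\sqrt\varepsilon$ inside $\mathcal B$, with centers $Y_k$. Define

$$h_0=-\Psi,\qquad h_k(Y)=-\Psi(Y)-2\varepsilon\,\chi\!\left(\frac{Y-Y_k}{C\sqrt\varepsilon}\right).$$

For a sufficiently large constant $C$, all these functions are convex on $\mathcal B$. Set

$$g_k(X)=\min_{Y\in\mathcal B}\left\{\tfrac12\|X-Y\|^2+h_k(Y)\right\},\qquad F_k=g_k+\Phi.$$

Each $g_k$ is the Moreau envelope of a closed convex function, so it satisfies A2. Its gradient is $X-\widehat Y_k(X)$, where $\widehat Y_k(X)$ is the unique minimizing $Y$.

Minimizing first over $X$ gives $\min F_0=0$ and $\min F_k=-2\varepsilon$ for $k\ge1$. If $M$ attains $\Psi(Y_k)$, then $(M,Y_k)$ is a joint minimizer. Thus $M-\nabla g_k(M)=Y_k$, and A3 holds.

Suppose that $\widehat Y_0(X)\notin\mathcal B_k$. This point is then a local minimizer, and by convexity the global minimizer, in the definition of $g_k(X)$. So $g_k$ and $g_0$ answer the query $X$ identically. Moreover, $F_k(X)=F_0(X)\ge0$, so $X$ is not an $\varepsilon$-solution for $F_k$.

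Fix the random choices of an algorithm with budget $Q$, and run it on $g_0$. The images under $\widehat Y_0$ of its queries and its output meet at most $Q+1$ of the balls. For every other $k$, the run on $g_k$ is identical and fails. Averaging over $k$ and the random choices gives $(Q+1)/L\ge2/3$. This proves the lower bound, and Theorem 2 gives (11).

For unbiased $f$, take one $y\in(y_0,R)$, near which $e$ is constant. Any number $m$ of sufficiently small positive $a_i$ fit within the norm bound, and each pair $(a_i,y)$ has a negative Hessian coefficient. The same argument gives $Q(\varepsilon)\ge c_m\varepsilon^{-m/2}$ for every $m$ and all sufficiently small $\varepsilon$. ∎

*Example (single and double Schatten penalties):* Let $f(x)=\lambda x^s$ with $0<s<1$. At $y=\tau$, the thresholding function jumps to $x_0=2(1-s)\tau/(2-s)$, and the shrinkage is $s\tau/(2-s)$. For $R=\sqrt2\,\tau$, only $r\le1$ is possible in (3). Hence

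$$I(\sqrt2\,\tau)=\left\lceil\sup_{y>\tau}\frac{2\tau^2-y^2}{b(y)^2}\right\rceil=\left\lceil(2/s-1)^2\right\rceil.$$

To check the second equality, write $y=x+f'(x)$ with $x\ge x_0$. Where the quotient is positive, its logarithmic derivative in $x$ is $2(1-s)/x-2yy'/(2\tau^2-y^2)$. This is decreasing and vanishes at $x_0$.

By left-continuity, the same index holds for $R$ slightly below $\sqrt2\,\tau$, where (11) applies. For the two penalties used in [1], each with its own threshold $\tau$, the optimal query counts are as follows.

| $\rho(x)$ | Single, $f=\lambda\rho$ | Double, $f=\lambda\rho\circ\rho$ |
|---|---|---|
| $x^{2/3}$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-13/2})$ |
| $x^{1/2}$ | $\Theta(\varepsilon^{-9/2})$ | $\Theta(\varepsilon^{-49/2})$ |

### B. Matrix Completion

We now take $g(X)=\frac12\|\mathcal P_\Omega(X-Y)\|^2$, where $\mathcal P_\Omega$ retains the observed entries. The next theorem shows that both the bias and the fixed scale in Theorem 1 matter.

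**Theorem 4:** In each case below, there is $c>0$ such that approximating $\min F$ within $c/n^2$ for $(n+1)\times(n+1)$ matrix completion is NP-hard.

1) The penalty is a fixed unbiased $f$, the radius $R>y_0$ is fixed, and the instances satisfy A3.

2) The penalty is a fixed $f(x)=\lambda x^s$ with $0<s<1$, and the observed entries may be polynomially large in $n$.

*Proof:* Take a graph on $\{1,\dots,n\}$ with clique number $\omega$. Choose $y>\tau$ and $a>0$ with $a\sqrt n\le\tau$. Index the rows and columns by $0,\dots,n$. Observe $Y_{00}=y$, $Y_{ii}=a$ for $i\ge1$, and $Y_{ij}=0$ for distinct nonadjacent vertices $i,j$. We claim that

$$0\le\min F-e(y)-\tfrac12a^2(n-\omega)\le a\,\omega\,b(y).\tag{12}$$

Let $\Omega'=\Omega\setminus\{(0,0)\}$. For a matrix $uv^T$, put $x_i=|u_iv_i|$ and $t=\sum_{i\ge1}x_i$. The Motzkin–Straus theorem [22] states that the sum of $x_ix_j$ over ordered adjacent pairs is at most $(1-1/\omega)t^2$. Since $\Omega'$ is symmetric and $u_i^2v_j^2+u_j^2v_i^2\ge2x_ix_j$,

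$$\|\mathcal P_{\Omega'}(uv^T-Y)\|^2\ge na^2-2at+\frac{t^2}\omega\ge a^2(n-\omega)=:\zeta^2.$$

Write any $X$ as $X_1+E$, where $X_1$ is a best rank-one approximation. Subadditivity gives $\sum_{i\ge2}f(\sigma_i(X))\ge f(\|E\|)$. As $0\le\zeta\le\tau$,

$$\tfrac12\|\mathcal P_{\Omega'}(X-Y)\|^2+\sum_{i\ge2}f(\sigma_i(X))\ge\tfrac12(\zeta-\|E\|)_+^2+f(\|E\|)\ge e(\zeta)=\tfrac12\zeta^2.$$

Also $\frac12(X_{00}-y)^2+f(\sigma_1(X))\ge e(y)$, because $\sigma_1(X)\ge|X_{00}|$. Adding the two bounds proves the left inequality in (12).

For the right inequality, let $K$ be a maximum clique and put $x=y-b(y)$. Take $M=zz^T$ with $z=(\sqrt x,\sqrt a\,\mathbf 1_K)$. Then

$$F(M)=\tfrac12b(y)^2+\tfrac12a^2(n-\omega)+f(x+a\omega).$$

Concavity and $f'(x)=b(y)$ complete the proof of (12).

In case 1), fix a rational $y\in(y_0,R)$ and a positive rational $c_0\le\min(\tau,R-y)$, and set $a=c_0/n$. Then $b(y)=0$, so the above $M$ is a global minimizer. It satisfies $\|M-\nabla g(M)\|\le y+an\le R$.

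In case 2), take $a=c_0/n$ for a positive rational $c_0\le\tau$. Since $b(y)=O(y^{s-1})$, a polynomially large integer $y$ makes the right side of (12) at most $a^2/100$.

In either case, approximate $\min F$ within $a^2/20$ for the given graph and for the edgeless graph on $n$ vertices. The difference gives $a^2(\omega-1)/2$ with error below $a^2/4$. This determines $\omega$, which is NP-hard to compute. ∎

## V. Conclusion

For a fixed biased penalty, a smooth convex loss, and a fixed scale, DNNR minimization reduces exactly to a bounded number of problems in a bounded number of variables. For least squares with an analytic biased penalty, this gives a global solution in a number of operations polynomial in the dimensions and in $\log(1/\varepsilon)$. For black-box losses, the index of the thresholding function gives the optimal rate outside a discrete set of scales. Eventually constant penalties behave differently: at a sufficiently large fixed scale, they admit no polynomial black-box rate, and matrix completion with them is NP-hard.

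These are worst-case complexity results, and the enumeration in Proposition 1 is too large for practical use. It remains open whether a practical reweighted iteration can replace that step, and how the power of $\log(1/\varepsilon)$ in Theorem 1 must depend on $R/\tau$.
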